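\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite,algorithm,algpseudocode}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\calY}{\mathcal Y}
\newcommand{\calS}{\mathcal S}
\newcommand{\calI}{\mathcal I}
\newcommand{\calL}{\mathcal L}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\allowdisplaybreaks

\title{Exact Dual Control and Stabilizability Threshold for a Class of Unknown Gaussian Linear Time-Varying Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper finds the optimal adaptive controller, and the exact limit of adaptive stabilization, for a class of multivariable linear time-varying systems. The input matrix is known. The unknown coefficients enter through the input channels and multiply an output of relative degree one, which includes fully actuated systems whose whole state matrix is unknown. The rows of the unknown matrix are independent copies of a Gaussian process with an arbitrary known covariance. Although the input affects what is learned, we prove that without process noise excitation never helps: certainty equivalence maximizes, over all causal controllers, the probability of every symmetric convex output tube. For stationary coefficients with a spectral density and stable zero dynamics, with or without Gaussian process noise, practical exponential stabilization in mean square is possible if and only if a determinantal growth rate is below one. A Szeg\H{o}-type integral of the spectral density gives this rate within a factor $e$, and for independent, identically distributed entries the factor tends to one as the dimension grows. For Gauss--Markov coefficients, a finite linear recursion gives the rate exactly.
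\end{abstract}

\section{Introduction}
A controller that works from data has two tasks: it regulates the plant, and it generates the data from which the plant is learned. For a time-invariant plant the second task can eventually be abandoned. For a linear time-varying (LTV) plant it cannot, because old data lose their value. Two questions follow. How should an unknown LTV system be excited? And which time variations can be stabilized at all?

Online data-driven methods answer with sufficient conditions. Liu, Chen and Eising \cite{LCE} periodically inject a random exciting signal and recompute a feedback gain from a short data window. They prove practical exponential stability provided that certain matrix inequalities remain feasible, and they leave open when this is so. Event-triggered updates are studied in \cite{IP}, convex body chasing in \cite{YGW}, and min-max predictive control in \cite{XBA}. These results do not determine what the best possible controller can achieve.

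The first question is Feldbaum's \emph{dual control} problem \cite{Fel}. When the input influences future uncertainty, certainty equivalence is in general not optimal \cite{BT}, and exact solutions are rare. They include a finite-state example \cite{Ste} and two recent minimax problems with constant parameters, one fully actuated \cite{Ran} and one scalar \cite{Ho}; in the latter, passive learning is optimal. The second question belongs to the study of the capability of feedback \cite{XG}. Stability thresholds are known for white parameters, where nothing can be learned \cite{AKG}, for a scalar plant with an autoregressive coefficient \cite{MC}, and for parameters that follow a finite Markov chain \cite{XuG}. To our knowledge, neither question has an exact answer for a matrix of correlated, continuously distributed coefficients. The difficulty is that each step reveals this matrix in one direction only, and the controller influences which.

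This paper answers both questions for a class of such systems. The input matrix is known, the uncertainty is matched and multiplies an output of relative degree one, and the unknown matrix has independent, identically distributed (i.i.d.) Gaussian rows with known covariance. Its variation need be neither slow nor bounded. We obtain three main results.
\begin{itemize}
\item Without process noise, certainty equivalence solves the dual control problem, simultaneously for all horizons and all even quasiconvex output stage costs (Theorem~\ref{thm:opt}).
\item For stationary coefficients with a spectral density and stable zero dynamics, mean-square stabilizability is equivalent to $\rho<1$ for an explicit number $\rho$, also under Gaussian process noise (Theorem~\ref{thm:threshold}).
\item In the same setting, $\rho$ is within a factor $e$ of a spectral integral that extends Szeg\H{o}'s prediction formula (Theorem~\ref{thm:szego}). It is exactly computable for Gauss--Markov coefficients (Proposition~\ref{prop:markov}).
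\end{itemize}
The plant structure is narrower than in \cite{LCE}, where the input matrix is also unknown. For such plants we obtain only a necessary condition (Remark~\ref{rem:other}).

The main idea is an identity which expresses the prediction error, under \emph{any} controller, as a volume spanned by normalized outputs. It is combined with known tools: Anderson's inequality \cite{And}, adaptive Gaussian conditioning as in the lower bound of \cite{CH}, and Gurvits' capacity method \cite{Gur}.

\textit{Notation.} We write $\N=\{0,1,\dots\}$, $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm, and $(\cdot)^\dagger$ for the pseudoinverse. The vectors $\mathbf e_j$ are coordinate vectors. A vector or matrix is \emph{standard Gaussian} if its entries are i.i.d.\ $\mathcal N(0,1)$. A \emph{tube} is a sequence $(\calY_t)_{t\geq1}$ of nonempty closed convex sets with $\calY_t=-\calY_t$.

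Section~\ref{sec:pre} states the model and the two problems. Section~\ref{sec:law} presents the control law and its optimality. Section~\ref{sec:stab} derives the threshold, Section~\ref{sec:ex} evaluates it for drifting coefficients, and Section~\ref{sec:con} concludes. The proofs are in the Appendix.

\section{Preliminaries}\label{sec:pre}
We study the system
\begin{equation}\label{sys}
\begin{aligned}
x(t+1)&=A(t)x(t)+Bu(t)+w(t),\\
A(t)&=A_0+B\Delta(t)C,\qquad y(t)=Cx(t),
\end{aligned}
\end{equation}
with measured state $x(t)\in\R^n$ and $u(t),y(t)\in\R^m$. The matrices $A_0,B,C$ are known, and $\Delta(t)\in\R^{m\times m}$ is unknown. The noise $w(t)$ is i.i.d.\ $\mathcal N(0,W)$ with known $W\succeq0$ and is independent of $\Delta$.

\begin{assumption}[Relative degree one]\label{ass:rd}
$CB=I_m$.
\end{assumption}

\begin{assumption}[Gaussian matrix trajectories]\label{ass:gauss}
The rows of $\Delta(\cdot)$ are independent copies of $\delta(\cdot)^\top$, where $\delta$ is a zero-mean Gaussian process in $\R^m$ with known covariance $R(t,s):=\E\,\delta(t)\delta(s)^\top$.
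\end{assumption}

The covariance may be singular and nonstationary. We put $R_T:=[R(t,s)]_{0\leq t,s<T}$. Any invertible $CB$ reduces to Assumption~\ref{ass:rd} on replacing $C$ by $(CB)^{-1}C$ and $\Delta$ by $\Delta CB$. If $B=C=I$, every entry of $A(t)$ is unknown.

A \emph{controller} chooses $u(t)$ as a Borel function of $x(0),\dots,x(t)$ and of a random seed independent of $(\Delta,w)$. Thus all nonlinear, time-varying and randomly excited laws are admitted. Under any controller,
\begin{align}
y(t+1)&=\Delta(t)y(t)+v(t),\label{out}\\
x(t+1)&=A_zx(t)+By(t+1)+(I-BC)w(t),\label{zero}
\end{align}
where $v:=CA_0x+u+Cw$ and $A_z:=(I-BC)A_0$.

\begin{problem}[Dual control]\label{prob:dual}
Let $W=0$. Given lower semicontinuous, even, quasiconvex functions $\ell_t:\R^m\to[0,\infty)$, find a controller that minimizes $\E\sum_{t\geq1}\ell_t(y(t))$.
\end{problem}

\begin{problem}[Stabilizability]\label{prob:stab}
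Decide whether some controller makes \eqref{sys} \emph{practically globally exponentially stable (pGES) in mean square}, meaning that
\begin{equation}\label{pges}
\E|x(t)|^2\leq c_1e^{-c_2t}|x(0)|^2+c_3
\end{equation}
for all $t\in\N$ and $x(0)\in\R^n$, with constants $c_1,c_2>0$ and $c_3\geq0$.
\end{problem}

Problem~\ref{prob:stab} is the mean-square counterpart of the problem posed in \cite{LCE}. Problem~\ref{prob:dual} carries no penalty on the input.

\section{Data-driven control law and its optimality}\label{sec:law}

\subsection{The certainty-equivalence law}
For a sequence $\xi=(\xi_0,\xi_1,\dots)$ in $\R^m$, define
\begin{equation}\label{defV}
\begin{aligned}
\Gamma_t(\xi)&:=\big[\xi_i^\top R(i,j)\xi_j\big]_{0\leq i,j<t},\\
V_t(\xi)&:=\sqrt{\det\Gamma_t(\xi)},\qquad Y_t(\xi):=V_t(\xi)\,\xi_t,
\end{aligned}
\end{equation}
with $V_0:=1$. The controller predicts the unknown term in \eqref{out} by least squares and cancels the prediction. With $r:=\|CWC^\top\|$ and $\hat h(0):=0$, it is
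\begin{equation}\label{law}
\begin{aligned}
u(t)&=-CA_0x(t)-\hat h(t)+d(t),\\
\hat h(t)&=H_t\big(\Gamma_t(y)+rI\big)^\dagger\gamma_t .
\end{aligned}
\end{equation}
Here $H_t$ has the columns $h(s):=y(s+1)+\hat h(s)$, and $\gamma_t$ has the entries $y(s)^\top R(s,t)y(t)$, for $0\leq s<t$. The signal $d(t)$ is i.i.d.\ $\mathcal N(0,rI-CWC^\top)$. Its only purpose is to make the noise in
\[
h(t)=\Delta(t)y(t)+Cw(t)+d(t)
\]
isotropic. If $W=0$, then $r=0$ and $d=0$, and \eqref{law} is the classical one-step minimum-variance law based on the conditional mean of the parameters \cite{AW}. We denote its output in this noise-free case by $y^\star$.

\subsection{Excitation does not help}
For $m\geq2$ the input has a dual effect. It steers the direction of the next output, and that direction decides which combination of the columns of $\Delta$ is measured. The law \eqref{law} ignores this effect, yet it is optimal.

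\begin{theorem}[Optimality of certainty equivalence]\label{thm:opt}
Let Assumptions~\ref{ass:rd} and~\ref{ass:gauss} hold, and fix $x(0)$.

(i) The noise-free output $(y^\star(t))_{t\in\N}$ has the same law as $(Y_t(y(0),g_1,g_2,\dots))_{t\in\N}$, where the $g_t$ are independent standard Gaussian vectors.

(ii) For every controller, every $W\succeq0$ and every tube,
\begin{equation}\label{tube}
\Prob\big(y(t)\in\calY_t\ \forall t\geq1\big)\leq\Prob\big(y^\star(t)\in\calY_t\ \forall t\geq1\big).
\end{equation}
In particular, for $W=0$ the law \eqref{law} solves Problem~\ref{prob:dual} for all admissible costs at once.
\end{theorem}

The mechanism is as follows. Let $\sigma_t$ be the standard deviation of each entry of the prediction error at time $t$. The product $\sigma_0\cdots\sigma_t$ is the volume $V_{t+1}(y)$. A volume is homogeneous in each edge, so all factors but the last cancel when the outputs are normalized as $\xi_{t+1}=y(t+1)/\sigma_t$. This leaves $\sigma_t=V_{t+1}(\xi)$. Now $\xi_{t+1}$ is a standard Gaussian vector plus a shift chosen by the controller, and a shift can only make a seminorm of such a vector stochastically larger. Hence the information gained by excitation never outweighs the growth it causes.

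For independent standard Gaussian vectors $g=(g_0,g_1,\dots)$, put
\begin{equation}\label{defD}
D_t:=\E\det\Gamma_t(g)=\sum_{k}\det\big[R(i,j)_{k_ik_j}\big]_{0\leq i,j<t},
\end{equation}
where $k$ ranges over $\{1,\dots,m\}^t$. The second equality holds because $\det\Gamma_t$ is a quadratic form in each argument. By Theorem~\ref{thm:opt}, the optimal cost $\E|y^\star(t)|^2$ is a positive semidefinite quadratic form in $y(0)$ with trace $mD_t$.

For example, a constant matrix with i.i.d.\ $\mathcal N(0,c)$ entries gives
\[
\E|y^\star(t)|^2=c^t\,m(m-1)\cdots(m-t+1)\,|y(0)|^2 .
\]
This is the exact price of learning in a setting where exponential lower bounds were obtained in \cite{CH}.

\begin{remark}[Other input structures]\label{rem:other}
The proof of \eqref{tube} uses only \eqref{out} and the fact that $v(t)$ depends on $y(0),\dots,y(t)$ and on variables independent of $\Delta$. It therefore applies, with $y=x$, to $x(t+1)=(A_0+\Delta(t))x(t)+B(t)u(t)$, where the $n\times n$ matrix $\Delta$ satisfies Assumption~\ref{ass:gauss}. Here $B(\cdot)$ may be known or unknown, provided it is independent of $\Delta$. For these plants the necessary conditions below remain valid with $m$ replaced by $n$. We do not claim sufficiency for them.
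\end{remark}

The same law is also optimal in the worst case when the uncertainty is described by a quadratic matrix inequality, the type of description used in \cite{LCE}.

\begin{proposition}[Worst-case optimality]\label{prop:minimax}
Let Assumption~\ref{ass:rd} hold and $W=0$. Fix $x(0)$, $T$, $R_T\succ0$, $\Pi\succeq0$ and a tube. Consider all $\boldsymbol\Delta=[\Delta(0)\ \cdots\ \Delta(T-1)]$ with
\[
\boldsymbol\Delta R_T^{-1}\boldsymbol\Delta^\top\preceq\Pi .
\]
If some deterministic controller ensures $y(t)\in\calY_t$ for $1\leq t\leq T$ and all such $\boldsymbol\Delta$, then so does \eqref{law}.
\end{proposition}

\section{Stability threshold and algorithmic realization}\label{sec:stab}
Since one controller is optimal, Problem~\ref{prob:stab} reduces to a question about the sequence $D_t$.

\subsection{The exact threshold}
\begin{assumption}[Stationarity and minimum phase]\label{ass:stat}
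The matrix $A_z$ is Schur stable, and
\[
R(t,s)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{\mathrm i(t-s)\omega}F(\omega)\,d\omega
\]
for an integrable spectral density $F(\omega)\succeq0$.
\end{assumption}

If $m=n$, then $A_z=0$. Fischer's determinant inequality, independence of the $g_t$, and stationarity give $D_{t+s}\leq D_tD_s$. We may therefore define
\begin{equation}\label{defrho}
\rho:=\lim_{t\to\infty}D_t^{1/t}=\inf_{t\geq1}D_t^{1/t}.
\end{equation}

\begin{theorem}[Stabilizability threshold]\label{thm:threshold}
Under Assumptions~\ref{ass:rd}--\ref{ass:stat}, for any $W\succeq0$, the following are equivalent:

(i) some controller makes \eqref{sys} pGES in mean square;

(ii) the law \eqref{law} makes \eqref{sys} pGES in mean square;

(iii) $\rho<1$, that is, $D_t<1$ for some $t\geq1$.

\noindent If these hold and $W=0$, then \eqref{law} achieves $c_3=0$.
\end{theorem}

For white coefficients, $\rho=\operatorname{tr}R(0,0)$, and we recover a threshold of the kind in \cite{AKG}. The tube inequality also settles the almost sure rate.

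\begin{corollary}[Optimal almost sure rate]\label{cor:as}
Let Assumptions~\ref{ass:rd}--\ref{ass:stat} hold, $W=0$, and $x(0)=Bg_0$ with $g_0$ standard Gaussian and independent of everything else. Put
\[
\Lambda:=\inf_{t\geq1}t^{-1}\E\ln\det\Gamma_t(g)\in[-\infty,\infty).
\]
Then $t^{-1}\ln|y^\star(t)|^2\to\Lambda$ almost surely, and every controller satisfies $\limsup_t t^{-1}\ln|y(t)|^2\geq\Lambda$ almost surely.
\end{corollary}

\subsection{A Szeg\H{o}-type formula}
We next read the threshold from the spectrum. Let $\kappa_m:=(1-1/m)^{m-1}$, with $\kappa_1:=1$, so that $1/e<\kappa_m\leq1$. Define
\begin{equation}\label{defS}
\begin{aligned}
\calI(z)&:=\frac1{2\pi}\int_{-\pi}^{\pi}\ln\det\big(I+zF(\omega)\big)\,d\omega,\\
\calS(F)&:=\kappa_m\inf_{z>0}\frac{e^{\calI(z)}}{z}.
\end{aligned}
\end{equation}

\begin{theorem}[Spectral formula for the threshold]\label{thm:szego}
Under Assumptions~\ref{ass:gauss} and~\ref{ass:stat},
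\begin{equation}\label{sz1}
\calS(F)\leq\rho\leq\calS(F)/\kappa_m\leq e\,\calS(F).
\end{equation}
If the entries of $\Delta$ are i.i.d.\ processes, that is, $F=fI_m$, then also
\begin{equation}\label{sz2}
\rho\leq(em)^{1/m}\,\calS(F).
\end{equation}
\end{theorem}

For $m=1$, \eqref{sz1} is Szeg\H{o}'s formula $\rho=\exp\frac1{2\pi}\int\ln f$. By \eqref{sz2}, the formula becomes exact again as $m\to\infty$, uniformly over all scalar spectra $f$.

The value $\calS(F)$ does not change when the frequencies are rearranged. Thus, up to a factor $e$ in variance, rapid variation is no harder to stabilize than slow variation. What matters is how concentrated the spectrum is.

On the other hand, predictability of each coefficient is not enough when $m\geq2$. If $f$ is positive on more than a fraction $1/m$ of the circle, the infimum in \eqref{defS} is attained, so $\rho>0$. As $\rho$ scales linearly with $f$, a large amplitude then defeats every controller, even if $\int\ln f=-\infty$.

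\subsection{A finite test for Gauss--Markov coefficients}
Suppose that
\begin{equation}\label{gm}
\delta(t)=J\zeta(t),\qquad \zeta(t+1)=M\zeta(t)+\nu(t),
\end{equation}
where $\zeta(0)\sim\mathcal N(0,\Sigma_0)$ and the $\nu(t)\sim\mathcal N(0,Q)$ are independent vectors in $\R^p$. For a polynomial $\chi$ of a $p\times p$ matrix $S\succeq0$, let $\partial\chi$ be its derivative in the direction $J^\top J$, and set
\[
(\calL\chi)(S):=\det(I+SQ)\;\partial\chi\big(M^\top(I+SQ)^{-1}SM\big).
\]

\begin{proposition}[A linear recursion for the optimal cost]\label{prop:markov}
Under Assumption~\ref{ass:gauss} and \eqref{gm},
\[
D_t=(\calL^t\chi_0)(0),\qquad \chi_0(S):=\det(I+S\Sigma_0).
\]
Moreover, $\chi_0$ lies in an $\calL$-invariant space of dimension at most $\binom{2p}{p}$.
\end{proposition}

Consequently $\sum_tD_t\lambda^t$ is a rational function of $\lambda$. Under Assumption~\ref{ass:stat}, $1/\rho$ is the smallest modulus of its poles, and $\rho=0$ if there are none.

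\subsection{The control algorithm}
Algorithm~\ref{alg} realizes \eqref{law}. It needs no initial stabilizing gain and has no tuning parameter or feasibility condition. Under \eqref{gm}, Line~5 can be carried out by a Kalman filter.

\begin{algorithm}[htb]
\caption{Certainty-equivalence control}\label{alg}
\textbf{Input:} $A_0$, $C$, $R$, $W$
\begin{algorithmic}[1]
\State $r\gets\|CWC^\top\|$; let $H_0$ be empty
\For{$t=0,1,\dots$}
\State Measure $x(t)$ and set $y(t)\gets Cx(t)$
\State If $t\geq1$, set $H_t\gets[\,H_{t-1}\ \ y(t)+\hat h(t-1)\,]$
\State $\hat h(t)\gets H_t(\Gamma_t(y)+rI)^\dagger\gamma_t$ \Comment{zero if $t=0$}
\State Draw $d(t)\sim\mathcal N(0,rI-CWC^\top)$
\State Apply $u(t)\gets-CA_0x(t)-\hat h(t)+d(t)$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Example}\label{sec:ex}
Consider the drift model
\begin{equation}\label{drift}
\Delta(t+1)=a\Delta(t)+\sqrt c\;\Xi(t),\qquad a\neq0,\ c>0,
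\end{equation}
where $\Delta(0)/\sqrt{c_0}$ and the $\Xi(t)$ are independent standard Gaussian matrices and $c_0>0$. The random walk $a=1$ is a stochastic counterpart of the Lipschitz drift in \cite{LCE}, and its trajectories are unbounded. Let $\lambda_m(a)$ be the spectral radius of the $m\times m$ matrix
\begin{equation}\label{defN}
N_{kj}:=j\,a^{2j-2}\binom{m-j+1}{k-j+1},\qquad 1\leq k,j\leq m,
\end{equation}
where a binomial coefficient with negative lower index is zero.

\begin{corollary}[Critical drift variance]\label{cor:drift}
Let Assumption~\ref{ass:rd} and \eqref{drift} hold, with $A_z$ Schur stable and $W=0$. Then \eqref{pges} is achievable if and only if $c\lambda_m(a)<1$. In the stationary case $|a|<1$, $c_0=c/(1-a^2)$, we have $\rho=c\lambda_m(a)$.
\end{corollary}

For $m=1$ this is the condition $c<1$, familiar from \cite{MC}. For $m=2$ it reads
\[
c\,\big(1+a^2+\sqrt{1+a^4}\big)<1 .
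\]

To compare with Theorem~\ref{thm:szego}, take $|a|<1$ and $f=c/|1-ae^{\mathrm i\omega}|^2$. Spectral factorization gives $e^{\calI(z)}=\theta^m$, where $\theta>1$ solves $zc=(\theta-1)(\theta-a^2)/\theta$. Hence
\[
\calS=c\,\kappa_m\inf_{\theta>1}\frac{\theta^{m+1}}{(\theta-1)(\theta-a^2)}.
\]
As $a\to1$, this tends to $cs_m$ with $s_m:=(m+1)^{m+1}/(4m^{m-1})$. By continuity of $\lambda_m$,
\[
s_m\leq\lambda_m(1)\leq(em)^{1/m}s_m .
\]
The critical variance of a random walk is therefore asymptotic to $4/(em^2)$. Evaluating the two formulas shows close agreement already in low dimensions:
\begin{center}
\begin{tabular}{c|cccc}
$m$&1&2&3&4\\\hline
$\lambda_m(1)$&1&3.414&7.199&12.35\\
$s_m$&1&3.375&7.111&12.21
\end{tabular}
\end{center}

\section{Conclusion}\label{sec:con}
We have considered LTV systems with a known input matrix and a matched Gaussian uncertainty, with i.i.d.\ rows, that multiplies an output of relative degree one. Without process noise, certainty equivalence solves their dual control problem for output costs. For stationary coefficients and stable zero dynamics, it attains the exact mean-square stabilizability threshold also with noise, and this threshold is governed by a Szeg\H{o}-type integral. We have not shown exact optimality under process noise or input penalties. Exact thresholds for an unknown input matrix, for unstable zero dynamics, and for rows with different spectra remain open.

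\appendix

We use the following standard fact.

\emph{(G)} Let $G$ be a standard Gaussian matrix. Let $q_0,q_1,\dots$ be orthonormal, put $g_{t+1}:=Gq_t$, and suppose that each $q_t$ is a Borel function of $g_1,\dots,g_t$. Then the $g_t$ are independent standard Gaussian vectors.

Indeed, assume inductively that, given $g_1,\dots,g_t$, the restriction of $G$ to $\{q_0,\dots,q_{t-1}\}^\perp$ is standard Gaussian. Under this conditioning $q_t$ is a fixed unit vector in that subspace. By rotational invariance, $Gq_t$ and the restriction of $G$ to $\{q_0,\dots,q_t\}^\perp$ are independent and standard Gaussian.

\medskip
\textit{Proof of Theorem~\ref{thm:opt}.}
It suffices to treat a finite horizon $T$ and then let $T\to\infty$. Condition on the seed and on $w$. By \eqref{zero}, $v(t)$ is then a fixed Borel function of $y(1),\dots,y(t)$.

Write $R_T^{1/2}=[\Phi_0\ \cdots\ \Phi_{T-1}]$ with $\Phi_t\in\R^{mT\times m}$, so that $R(t,s)=\Phi_t^\top\Phi_s$. We may assume that $\Delta(t)=G\Phi_t$ with $G\in\R^{m\times mT}$ standard Gaussian. Observe that
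\begin{equation}\label{wedge}
V_t(\xi)=|\Phi_0\xi_0\wedge\cdots\wedge\Phi_{t-1}\xi_{t-1}|,
\end{equation}
so $V_t$ is a seminorm in each of $\xi_0,\dots,\xi_{t-1}$.

\emph{Step 1: innovations.} Put $\phi_t:=\Phi_ty(t)$. Let $P_t$ be the orthogonal projection onto the span of $\phi_0,\dots,\phi_{t-1}$, and let $\sigma_t:=|(I-P_t)\phi_t|$. Let $\tau$ be the first $t<T$ with $\sigma_t=0$, and $\tau:=T$ if there is none. For $t<\tau$ put $q_t:=(I-P_t)\phi_t/\sigma_t$. Extend these vectors to an orthonormal family $q_0,\dots,q_{T-1}$ by a fixed Borel rule, and put $g_{t+1}:=Gq_t$. For $t\leq\tau$ with $t<T$, \eqref{out} becomes
\begin{equation}\label{innov}
\begin{aligned}
y(t+1)&=v(t)+GP_t\phi_t+\sigma_tg_{t+1},\\
GP_t\phi_t&=\textstyle\sum_{s<t}(q_s^\top\phi_t)\,g_{s+1}.
\end{aligned}
\end{equation}
By induction, $g_1,\dots,g_t$ determine the outputs up to time $\min(t,\tau)$, the event $\{\tau\leq t\}$, and $q_t$. By (G), $g_1,\dots,g_T$ are independent standard Gaussian vectors. Define
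\[
\xi_0:=y(0),\qquad \xi_{t+1}:=g_{t+1}+\mu_t,
\]
where $\mu_t:=(v(t)+GP_t\phi_t)/\sigma_t$ for $t<\tau$ and $\mu_t:=0$ otherwise. Then $\mu_t$ is a function of $g_1,\dots,g_t$, and $y(t+1)=\sigma_t\xi_{t+1}$ for $t<\tau$.

\emph{Step 2: the volume identity.} Let $t\leq\tau$ and $t<T$. Gram--Schmidt orthogonalization and the homogeneity of \eqref{wedge} give
\[
\sigma_0\cdots\sigma_t=V_{t+1}(y)=\sigma_0\cdots\sigma_{t-1}V_{t+1}(\xi).
\]
Since $\sigma_0,\dots,\sigma_{t-1}>0$, we obtain
\begin{equation}\label{vol}
\sigma_t=V_{t+1}(\xi).
\end{equation}
In particular $V_{\tau+1}(\xi)=0$ if $\tau<T$, and then all later volumes vanish. Therefore
\begin{equation}\label{rep}
Y_t(\xi)=\begin{cases}y(t),&t\leq\tau,\\0,&\tau<t\leq T.\end{cases}
\end{equation}

For the law \eqref{law} with $W=0$, we have $H_t=G[\phi_0\ \cdots\ \phi_{t-1}]$, and so $v(t)=-\hat h(t)=-GP_t\phi_t$. Thus every $\mu_t$ vanishes. If $\tau<T$, then $y^\star(\tau+1)=0$ by \eqref{innov}, and the output stays zero afterwards. Hence $y^\star(t)=Y_t(y(0),g_1,\dots,g_T)$ for all $t\leq T$. This proves (i).

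\emph{Step 3: removing the shifts.} With $\xi_0=y(0)$ fixed, let $\mathcal K$ be the closed set of all $(\xi_1,\dots,\xi_T)$ such that $Y_t(\xi)\in\calY_t$ for $1\leq t\leq T$. Fix all arguments except $\xi_j$. Each of the $T$ conditions then defines a symmetric convex set of $\xi_j$, possibly empty:
\begin{itemize}
\item For $t<j$, $Y_t$ does not depend on $\xi_j$.
\item For $t=j$, $Y_t$ is linear in $\xi_j$.
\item For $t>j$, the condition says that the seminorm $V_t$ of $\xi_j$ lies in $\{s\geq0:s\xi_t\in\calY_t\}$, an interval containing $0$.
\end{itemize}

Anderson's inequality \cite{And} states that $\Prob(g+\mu\in\mathcal C)\leq\Prob(g\in\mathcal C)$ for a standard Gaussian $g$, a fixed $\mu$, and a symmetric convex set $\mathcal C$. Put
\[
\pi_j:=\Prob\big((\xi_1,\dots,\xi_j,g_{j+1},\dots,g_T)\in\mathcal K\big).
\]
Conditioning on all $g_i$ with $i\neq j$ fixes $\xi_1,\dots,\xi_{j-1}$ and $\mu_{j-1}$. Anderson's inequality therefore gives $\pi_j\leq\pi_{j-1}$, and hence $\pi_T\leq\pi_0$.

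Since $0\in\calY_t$, \eqref{rep} shows that the left side of \eqref{tube}, on the horizon $T$, is at most $\pi_T$. By (i), the right side equals $\pi_0$. This proves \eqref{tube}.

Finally, apply \eqref{tube} with $\calY_t$ a nonempty sublevel set of $\ell_t$ and all other sets equal to $\R^m$. It follows that $\ell_t(y(t))$ stochastically dominates $\ell_t(y^\star(t))$. Taking expectations and summing over $t$ completes the proof.\hfill$\square$

\medskip
\textit{Proof of Proposition~\ref{prop:minimax}.}
The admissible trajectories are $\Delta(t)=G\Phi_t$ with $GG^\top\preceq\Pi$. The identities \eqref{innov}--\eqref{rep} are algebraic and hold for each such $G$. Suppose that $y^\star(k)\notin\calY_k$ for some admissible $G$ and $k\leq T$. The innovations of this trajectory satisfy
\[
\textstyle\sum_{j\leq k}g_jg_j^\top\preceq\Pi,\qquad Y_k(y(0),g_1,\dots,g_k)\notin\calY_k .
\]

Given any deterministic controller, we generate a trajectory from \eqref{innov} with innovations $g_j'=\pm g_j$. We choose the signs successively so that
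\begin{equation}\label{hyb}
Y_k(\xi_0,\dots,\xi_j,g_{j+1},\dots,g_k)\notin\calY_k .
\end{equation}
This holds for $j=0$. Suppose it holds for $j-1$. The vector in \eqref{hyb} is then nonzero, so $\sigma_{j-1}=V_j(\xi)>0$, and $q_{j-1}$ and $\mu_{j-1}$ are defined for the new trajectory. The values of the $j$th argument for which $Y_k\in\calY_k$ form a symmetric convex set that excludes $g_j$. This set cannot contain both $\mu_{j-1}+g_j$ and $\mu_{j-1}-g_j$, since it would then contain half their difference. One of the two signs therefore gives \eqref{hyb}.

The matrix $G':=\sum_{j\leq k}g_j'q_{j-1}^\top$ produces the constructed trajectory, and $G'G'^\top=\sum_{j\leq k}g_jg_j^\top\preceq\Pi$. For this admissible plant the given controller has $y(k)=Y_k(\xi)\notin\calY_k$.\hfill$\square$

\medskip
\textit{Proof of Theorem~\ref{thm:threshold}.}
Clearly (ii) implies (i).

\emph{(i) implies (iii).} Let $y_j$ be the output from $x(0)=\eta B\mathbf e_j$, where $1\leq j\leq m$ and $\eta>0$. By Theorem~\ref{thm:opt} and \eqref{defrho},
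\begin{equation}\label{nec}
\textstyle\sum_j\E|y_j(t)|^2\geq\eta^2mD_t\geq\eta^2m\rho^t .
\end{equation}
Under \eqref{pges}, the upper limit of the left side as $t\to\infty$ is at most $m\|C\|^2c_3$. If $\rho\geq1$, this is a contradiction for large $\eta$.

\emph{(iii) implies (ii).} By \eqref{zero}, the stability of $A_z$ and Minkowski's inequality, it suffices to prove a bound of the form \eqref{pges} for $\E|y(t)|^2$. If $r=0$, then $y=y^\star$ and $\E|y(t)|^2\leq mD_t|y(0)|^2$, which decays exponentially. This also gives $c_3=0$ when $W=0$.

Let $r>0$, and work on an arbitrary finite horizon. Append to $G$ the independent standard Gaussian columns $(Cw(t)+d(t))/\sqrt r$. Replace $\phi_t$ by $(\Phi_ty(t),\sqrt r\,\mathbf e_{t+1})$. Then $h(t)=G\phi_t$ and $\hat h(t)=GP_t\phi_t$. As in Step~1 above,
\[
y(t+1)=\sigma_tg_{t+1},\qquad\sigma_t^2\geq r,
\]
where the $g_t$ are independent standard Gaussian vectors and $\sigma_t$ is a function of $g_1,\dots,g_t$. For $t\geq1$ we can write
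\[
\phi_t=\sigma_{t-1}\big(\Phi_tg_t,\sqrt{\varepsilon_t}\,\mathbf e_{t+1}\big),\qquad\varepsilon_t:=r/\sigma_{t-1}^2\leq1 .
\]
Since $\sigma_t\leq|\phi_t|$,
\begin{equation}\label{onestep}
\sigma_t^2\leq\sigma_{t-1}^2\big(1+g_t^\top R(0,0)g_t\big).
\end{equation}

Choose $T$ with $D_T<1$, and then $\varepsilon>0$ such that $\alpha:=\E\det(\Gamma_T(g)+\varepsilon I)<1$. For $k\in\N$ let $\Gamma^{(k)}:=[g_t^\top R(t,s)g_s]_{k<t,s\leq k+T}$. This matrix is independent of $\sigma_k$ and is distributed as $\Gamma_T(g)$. Omitting $\phi_0,\dots,\phi_k$ from the spans can only increase the distances $\sigma_t$. Hence $\sigma_{k+1}^2\cdots\sigma_{k+T}^2$ is at most the Gram determinant of $\phi_{k+1},\dots,\phi_{k+T}$. Cancelling common factors gives
\[
\sigma_{k+T}^2\leq\sigma_k^2\det\big(\Gamma^{(k)}+\operatorname{diag}(\varepsilon_{k+1},\dots,\varepsilon_{k+T})\big).
\]
If all these $\varepsilon_t$ are at most $\varepsilon$, the right side is at most $\sigma_k^2\det(\Gamma^{(k)}+\varepsilon I)$. Otherwise $\sigma_{t-1}^2<r/\varepsilon$ for some $t$ in the block, and \eqref{onestep} gives
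\[
\sigma_{k+T}^2\leq\frac r\varepsilon\prod_{s=k+1}^{k+T}\big(1+g_s^\top R(0,0)g_s\big).
\]
Adding the two bounds and putting $b:=1+\operatorname{tr}R(0,0)$, we obtain
\[
\E\sigma_{k+T}^2\leq\alpha\,\E\sigma_k^2+rb^T/\varepsilon .
\]
For $k<T$, \eqref{onestep} gives $\E\sigma_k^2\leq b^T(r+\|R(0,0)\|\,|y(0)|^2)$. Since $\E|y(t+1)|^2=m\E\sigma_t^2$, iteration yields the required bound.\hfill$\square$

\medskip
\textit{Proof of Corollary~\ref{cor:as}.}
By Fischer's inequality, $\ln\det\Gamma_t(g)$ is subadditive over the i.i.d.\ sequence $g$, and its positive part is integrable. Kingman's theorem \cite{Kin} gives $t^{-1}\ln\det\Gamma_t(g)\to\Lambda$ almost surely. Also $t^{-1}\ln|g_t|\to0$ almost surely, so the first claim follows from Theorem~\ref{thm:opt}(i).

The event $\limsup_tt^{-1}\ln|y(t)|^2<\Lambda$ is contained in the union of the events $\{|y(t)|^2\leq ke^{\lambda t}\ \forall t\geq1\}$ over $k\in\N$ and rational $\lambda<\Lambda$. Each of these is a tube event with probability zero for $y^\star$. By \eqref{tube}, applied conditionally on $x(0)$, it has probability zero for $y$.\hfill$\square$

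\medskip
\textit{Proof of Theorem~\ref{thm:szego}.}
For $\mathbf z=(z_0,\dots,z_{T-1})$ and $Z:=\operatorname{diag}(z_tI_m)$, define
\[
\Psi_T(\mathbf z):=\det(I+ZR_T)=\det\Big(I+\sum_tz_t\Phi_t\Phi_t^\top\Big).
\]
Expand $\Psi_T$ in principal minors of $R_T$. Its coefficients are nonnegative, its degree in each variable is at most $m$, and the coefficient of $z_0\cdots z_{T-1}$ is $D_T$. The matrix form of Szeg\H{o}'s theorem \cite{WM}, applied to the density $I+zF$, gives
\begin{equation}\label{szlim}
T^{-1}\ln\Psi_T(z,\dots,z)\to\calI(z)\qquad(z>0).
\end{equation}
Since $D_T\leq z^{-T}\Psi_T(z,\dots,z)$, the upper bounds in \eqref{sz1} follow.

\emph{The lower bound.} We follow the method of \cite{Gur}. A real polynomial is \emph{stable} if it has no zero with all variables in the open upper half-plane. We also count the zero polynomial as stable. The determinantal polynomial $\Psi_T$ is stable, and stability is preserved by differentiation and by assigning a real value to a variable \cite{Wag}.

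Let $\psi(s)$ be a stable univariate polynomial with nonnegative coefficients and degree at most $m$. We claim that
\begin{equation}\label{uni}
\psi'(0)\geq\kappa_m\inf_{s>0}\psi(s)/s .
\end{equation}
If $\psi(0)=0$, let $s\to0$. Otherwise $\psi(s)=\psi(0)\prod_{i\leq m}(1+a_is)$ with all $a_i\geq0$. Let $\bar a$ be the mean of the $a_i$. Then $\psi(s)\leq\psi(0)(1+\bar as)^m$ and $\psi'(0)=m\bar a\psi(0)$. As $\inf_s(1+\bar as)^m/s=m\bar a/\kappa_m$, \eqref{uni} follows.

Now differentiate $\Psi_T$ in one variable at a time and set that variable to zero. Applying \eqref{uni} at each step, with the remaining variables fixed and positive, yields
\begin{equation}\label{cap}
D_T\geq\kappa_m^T\inf_{\mathbf z>0}\frac{\Psi_T(\mathbf z)}{z_0\cdots z_{T-1}} .
\end{equation}

Fix $\mathbf z>0$ with geometric mean $\bar z$, and extend it periodically. For $0\leq j<T$, let $\mathbf z^{(j)}$ be the window of length $kT$ that starts at $j$. This window lies within $k+1$ full periods. Nonnegativity of the coefficients, stationarity, and Fischer's inequality for $I+Z^{1/2}R_{(k+1)T}Z^{1/2}$ give
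\[
\Psi_{kT}(\mathbf z^{(j)})\leq\Psi_T(\mathbf z)^{k+1}.
\]
The function $\ln\Psi_{kT}$ is convex in the logarithms of its variables. Averaging over $j$ therefore gives $\Psi_{kT}(\bar z,\dots,\bar z)\leq\Psi_T(\mathbf z)^{k+1}$. Letting $k\to\infty$ and using \eqref{szlim}, we get $\Psi_T(\mathbf z)\geq e^{T\calI(\bar z)}$. With \eqref{cap}, this shows that $D_T\geq\calS(F)^T$.

\emph{The bound \eqref{sz2}.} We may assume that $f$ is not zero almost everywhere. Fix $z>0$, and let $L$ be $z$ times the $T\times T$ Toeplitz matrix of $f$. Write $L_X$ for its principal submatrix on $X$. Let $U_1,\dots,U_m$ be independent random subsets of $\{0,\dots,T-1\}$ with the determinantal law
\[
\Prob(U_i=X)=\det L_X/\det(I+L);
\]
see \cite{KT}. Under such a law, $\Prob(t\in U_i)=1-[(I+L)^{-1}]_{tt}$. By \eqref{defD},
\begin{equation}\label{part}
\frac{z^TD_T}{\det(I+L)^m}=\Prob(\text{each $t$ lies in exactly one }U_i).
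\end{equation}

Put $\beta_T:=T^{-1}\operatorname{tr}\big(L(I+L)^{-1}\big)$. We inspect the indices one at a time, in the spirit of the sequential proof of Bregman's bound \cite{Rad}. Let $O$ be the set of indices not yet inspected, and let $j$ be its size. By eigenvalue interlacing, $\operatorname{tr}\big(L_O(I+L_O)^{-1}\big)\leq\beta_TT$. Hence some $t\in O$ satisfies
\[
1-[(I+L_O)^{-1}]_{tt}\leq l_j:=\min(1,\beta_TT/j).
\]
We inspect the smallest such $t$ next. This order is deterministic.

Condition on all the sets $U_i\setminus O$. The sets $U_i\cap O$ remain independent. Each has a determinantal law whose matrix is a Schur complement $L'$ with $0\preceq L'\preceq L_O$. Thus the conditional probability $p_i$ that $t\in U_i$ is at most $l_j$. With $s:=\sum_ip_i$, the conditional probability that $t$ lies in exactly one set is
\[
\sum_ip_i\prod_{k\neq i}(1-p_k)\leq se^{l_j-s}\leq e^{l_j-1}.
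\]
Moreover,
\[
\sum_{j=1}^Tl_j\leq\int_0^T\min(1,\beta_TT/s)\,ds=T\beta_T(1-\ln\beta_T).
\]
So \eqref{part} implies
\begin{equation}\label{ref}
\frac{\ln D_T}{T}\leq\frac{\ln\Psi_T(z,\dots,z)}{T}-\ln z-1+\beta_T(1-\ln\beta_T).
\end{equation}

The functions in \eqref{szlim} are convex in $\ln z$, with derivatives $m\beta_T$, and their limit is differentiable. Hence $m\beta_T\to z\calI'(z)$. The function $\beta(1-\ln\beta)$ increases on $(0,1]$. For every $z$ with $z\calI'(z)\leq1$, \eqref{ref} therefore gives
\[
\rho\leq e^{-1}(em)^{1/m}\,e^{\calI(z)}/z .
\]
Finally, $\calI(z)-\ln z$ is convex in $\ln z$, with continuous derivative $z\calI'(z)-1$, which tends to $-1$ as $z\to0$. Its infimum over these $z$ is thus its infimum over all $z>0$. Since $e^{-1}\leq\kappa_m$, \eqref{sz2} follows.\hfill$\square$

\medskip
\textit{Proof of Proposition~\ref{prop:markov}.}
Take $g$ independent of $\zeta$, and put $b_t:=J^\top g_t$. For fixed $g$, $\Gamma_t(g)$ is the covariance matrix of the variables $b_s^\top\zeta(s)$, $s<t$. Let $\Sigma_t$ be the conditional covariance of $\zeta(t)$ given these variables. Then
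\[
\det\Gamma_{t+1}=(b_t^\top\Sigma_tb_t)\det\Gamma_t,\qquad\Sigma_{t+1}=M\Sigma_t'M^\top+Q,
\]
where $\Sigma':=\Sigma-\Sigma bb^\top\Sigma/(b^\top\Sigma b)$, and $\Sigma':=\Sigma$ if $\Sigma b=0$. For $S\succeq0$, the matrix determinant lemma gives
\begin{multline*}
(b^\top\Sigma b)\det(I+S\Sigma')\\=\det(I+S\Sigma)\;b^\top\Sigma(I+S\Sigma)^{-1}b .
\end{multline*}
The right side is the derivative of $S\mapsto\det(I+S\Sigma)$ in the direction $bb^\top$, and $\E\,b_tb_t^\top=J^\top J$. Furthermore,
\begin{multline*}
\det(I+S\Sigma_{t+1})\\=\det(I+SQ)\det\big(I+M^\top(I+SQ)^{-1}SM\,\Sigma_t'\big).
\end{multline*}
Averaging over $g_t$ alone, we obtain
\begin{equation}\label{Lstep}
\E_{g_t}\big[(b_t^\top\Sigma_tb_t)\det(I+\cdot\,\Sigma_{t+1})\big]=\calL\det(I+\cdot\,\Sigma_t).
\end{equation}
Thus $\chi_t(S):=\E[\det\Gamma_t(g)\det(I+S\Sigma_t)]$ satisfies $\chi_{t+1}=\calL\chi_t$ and $\chi_t(0)=D_t$.

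Identity \eqref{Lstep} holds for any $\Sigma_t\succeq0$, so the span of the functions $\det(I+\cdot\,\Sigma)$, $\Sigma\succeq0$, is $\calL$-invariant. By the Cauchy--Binet formula, it lies in the span of the $\binom{2p}{p}$ minors of $S$.\hfill$\square$

\medskip
\textit{Proof of Corollary~\ref{cor:drift}.}
Apply Proposition~\ref{prop:markov} with $J=I$, $M=aI$, $Q=cI$ and $\Sigma_0=c_0I$. The polynomials $\psi_t(s):=\chi_t(sI)$ satisfy $\psi_0(s)=(1+c_0s)^m$ and
\[
\psi_{t+1}(s)=(1+cs)^m\,\psi_t'\Big(\frac{a^2s}{1+cs}\Big).
\]
Write $\psi_t(s)=\sum_{k=0}^m\psi_{t,k}(cs)^k$. Comparing coefficients gives $D_{t+1}=c\,\psi_{t,1}$ and
\[
\psi_{t+1,k}=c\sum_{j=1}^mN_{kj}\psi_{t,j}\qquad(1\leq k\leq m).
\]
The matrix $N$ is nonnegative and irreducible, since $N_{kj}>0$ for $j\leq k+1$. The initial vector is positive, so it lies between two positive multiples of the Perron vector of $N$. Hence $D_t/(c\lambda_m(a))^t$ stays between two positive constants, which identifies $\rho$ in the stationary case. The first inequality in \eqref{nec} and the bound $\E|y^\star(t)|^2\leq mD_t|y(0)|^2$ do not use stationarity. They give necessity and sufficiency as in the proof of Theorem~\ref{thm:threshold}.\hfill$\square$

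\end{document}
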